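# The Factor Two in SONET Ring Assignment and Its Removal with Extra Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of assigning customer sites to the fewest SONET rings of capacity $B$, when traffic between rings must fit on a federal ring of the same capacity. Let $k^*$ be the optimum. Goldschmidt, Laugier and Olinick state that a feasible solution in which no two rings can be merged has at most $2k^*$ rings. We show that the sharp bound is $2k^*+1$. Even when a feasible solution is supplied, no polynomial-time algorithm can guarantee fewer than $2k^*$ rings unless $\mathcal P=\mathcal{NP}$. If the Small-Set Expansion Hypothesis also holds, $2k^*+1$ is the best polynomial-time guarantee for all large $k^*$.

We then remove the factor two by allowing extra capacity. For fixed $\varepsilon>0$ and sufficiently large $k^*$, a polynomial-time algorithm turns any feasible solution into at most $k^*$ rings of load at most $(1+\varepsilon)B$, with federal load $O(\sqrt{k^*})B$. Under the same two assumptions, the order $\sqrt{k^*}$ is optimal for small $\varepsilon$. Without a starting solution, the algorithm still succeeds on every feasible instance, with an extra factor $O(\log k^*)$ in the federal load.

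## 1 Introduction

A common design for an optical network places each customer site on one local ring and joins the local rings by a *federal ring*. A local ring carries every demand that has an endpoint on it. The federal ring carries the demands between different local rings. Each local ring needs an expensive cross-connect, so the planner wants as few of them as the ring capacity permits.

This is the *SONET Ring Assignment Problem* (SRAP) of Goldschmidt, Laugier and Olinick [GLO01]. We ask how many rings an efficient algorithm must use, and how much extra capacity it needs to match the optimum $k^*$.

### 1.1 Some Related Literature

It is shown in [GLO01] that SRAP is $\mathcal{NP}$-hard. The same paper gives two merging heuristics, which may fail to find a feasible solution. Its Theorem 5.1 states that every feasible solution with no mergeable pair of rings has at most $2k^*$ rings. Later work includes metaheuristics [AD05] and column generation [MMS06]. We know of no later improvement of the worst-case guarantee, and of no matching hardness result.

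The closest algorithmic work concerns partitioning a graph into $k$ parts of nearly equal size. Andreev and Räcke [AR06] combine recursive cuts, dynamic programming and the rounding of Hochbaum and Shmoys [HS87] to approximate the cut within $O(\log^2 n)$. Feldmann and Foschini [FF15] obtain $O(\log n)$. Our algorithm follows the outline of [AR06] and uses size signatures as in [FF15]. Recursive spectral cuts are analyzed in [KVV04]. Guruswami et al. [GMRSZ11] use them for bisection, through pieces on which an optimal solution is nearly determined, and we use this idea too.

In those problems the size of a part is a sum over its vertices. The load of a ring also depends on its boundary, so an approximate cut can overload it. Our algorithm needs additional steps to prevent this without adding rings.

Our lower bounds start from the hardness of three-terminal cuts [DJPSY94] and from a theorem of Raghavendra, Steurer and Tulsiani [RST12]. The latter assumes the Small-Set Expansion Hypothesis (SSEH) of [RS10].

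### 1.2 Approximating the SONET Ring Assignment Problem

We prove three groups of results.

1. **The factor two cannot be improved in the original model.** Suppose a feasible solution is supplied. Guaranteeing fewer than $2k^*$ rings is $\mathcal{NP}$-hard (Theorem 3.1). Under SSEH, so is guaranteeing at most $2k^*$ rings (Theorem 3.2).

2. **The sharp bound for merging is $2k^*+1$** (Theorems 4.1 and 4.2). Thus Theorem 5.1 of [GLO01] is off by one ring. Both merging heuristics can exceed $2k^*$.

3. **Extra capacity removes the factor two.** For fixed $\varepsilon$ and large $k^*$, we find at most $k^*$ rings of load at most $(1+\varepsilon)B$ (Theorem 5.1). On $n$ sites, the federal load is $O(\sqrt{\min\{k^*,\log n\}})B$ if a feasible solution is supplied, and $O(\log k^*)$ times this otherwise. The bound in terms of $n$ uses randomization. Under SSEH, and for small $\varepsilon$, any ratio below $2-12\varepsilon$ is $\mathcal{NP}$-hard to achieve with these local loads and federal load $o(\sqrt{k^*})B$ (Theorem 3.3).

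Section 2 fixes notation. Section 3 contains the hardness results, Section 4 treats merging, and Section 5 presents the algorithm.

## 2 Graph Formulation

An instance consists of a capacity $B$ and a graph $G=(V,E)$ on $n$ sites, with positive rational edge weights of total $D$. We discard isolated sites. For $S\subseteq V$, the *load* $f(S)$ is the weight of the edges with at least one endpoint in $S$, and $\delta(S)$ is the weight of the edges leaving $S$. The *size* of $S$ is
$$s(S)=f(S)-\delta(S)/2 .$$
Size is additive over sites. Load is monotone and subadditive, and $s\le f\le 2s$.

The *federal load* of a partition $P$ of $V$ is $F(P)=\frac12\sum_{S\in P}\delta(S)$, the weight of the edges that $P$ cuts. Hence
$$\sum_{S\in P}f(S)=D+F(P). \tag{1}$$
The sets of $P$ are its *rings*. The partition is *feasible* if all ring loads and $F(P)$ are at most $B$. It is *minimal* if the union of any two rings has load greater than $B$. The least number of rings in a feasible solution is $k^*$. Logarithms have base two.

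Our constructions use loops, which count toward $f$ and $s$ but never toward $\delta$. A loop stands for an edge to a new leaf. Placing each leaf with its neighbor preserves all loads, and moving a leaf there increases no load. Loops therefore do not change the problem.

## 3 Complexity of Improving a Feasible Solution

In this section we show that the factor two remains hard to beat when a feasible solution is part of the input. The first two reductions have a common structure. A hard subgraph either exhausts the federal capacity or leaves a little free. That free capacity decides whether many paths, each slightly heavier than $B/2$, can be split and packed tightly.

Take $B=1$, and let $\omega=1/(2L)$ for a positive integer $L$. A *filler* is a path of $L+1$ edges of weight $\omega$, so its total weight is $1/2+\omega$.

**Lemma 3.1** *Let $G$ be the disjoint union of $p$ fillers and a graph $G_0$ of total weight $D_0$.*

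*(i) Suppose $G_0$ has a partition $Q$ into at most $k$ sets of load at most $1$, with*
$$F(Q)+k\omega\le 1\quad\text{and}\quad D_0+F(Q)+p/2+(p+3k)\omega\le k .$$
*Then $G$ has a feasible solution with at most $k$ rings.*

*(ii) Suppose a feasible solution of $G$ induces on $G_0$ a partition with federal load greater than $1-\omega$ and with $h$ sets of load at least $1/2$. Then it has at least $h+p$ rings.*

**Proof**

For (i), extend $Q$ to $k$ rings by adding empty ones, and list the filler sites in order, path by path. Give each ring in turn as many of the next sites as fit. Each ring receives an interval of the list, so fewer than $k$ filler edges join different rings. The federal load is therefore at most $1$.

A site adds at most $2\omega$ to a load. If some site were left over, the loads would sum to more than $k-2k\omega$. But their sum is at most
$$D_0+F(Q)+p(1/2+\omega)+k\omega\le k-2k\omega .$$

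For (ii), there is not enough federal capacity to cut a filler edge. Each filler thus lies in one ring, which can contain neither another filler nor one of the $h$ sets. ■

### 3.1 The Factor Two

A *labeling* of a graph with terminals $1,2,3$ maps its vertices to $\{1,2,3\}$ and gives terminal $t$ the label $t$. Its *cost* is the number of edges whose endpoints have different labels. The following problem is $\mathcal{NP}$-complete [DJPSY94].

**Three-Terminal Cut Problem**
**Instance:** An unweighted graph $M$ with three terminals, and an integer $b$.
**Question:** Does $M$ have a labeling of cost at most $b$?

**Theorem 3.1** *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm, given an SRAP instance and a feasible solution, always returns a feasible solution with fewer than $2k^*$ rings.*

**Proof**

We use such an algorithm to improve any nonoptimal labeling of $M$. At most $|E(M)|$ improvements then produce an optimal labeling.

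*Construction.* Let $M$ have $N$ vertices, and let $\lambda$ be a labeling of cost $c\ge1$. Give every edge of $M$ weight $N$. Join each nonterminal $v$ to terminal $\lambda(v)$ by an additional edge of weight $1$, called an *anchor*. Let $M'$ be the resulting graph and $\Lambda$ its total weight. We count parallel edges separately. Put
$$C=Nc\le\Lambda,\quad h=100\Lambda^2,\quad J=h(h-1)(h-2),\quad B=JC,\quad \sigma=\frac{J}{2h}.$$

Create $h$ sites called *hubs*. For each of the $J$ ordered triples of distinct hubs, attach a copy of $M'$ with these hubs as its terminals. Applying $\lambda$ in every copy gives a partition $P=\{P_1,\dots,P_h\}$, with hub $i$ in $P_i$ and $F(P)=B$.

The copies containing a given hub have total weight $3J\Lambda/h\le 0.03B$. Add a loop at hub $i$ to make $f(P_i)=B/2+\sigma$. This loop weighs more than $B/3$. Since $\sigma\le B/200$, the partition $P$ is feasible.

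Call this graph $G_0$. Add $h$ fillers with $\omega=1/(8hC)$, in units of $B$. We supply the solution consisting of $P$ and one ring per filler. The construction has polynomial size.

*If $\lambda$ is not optimal, then $k^*\le h$.* A cheaper labeling cuts weight at most $N(c-1)+N-3\le C-1$ in $M'$. Using it in every copy gives a partition $Q$ into $h$ sets with $F(Q)\le B-J$. Each load is at most $B/2+\sigma+0.03B\le B$. Applying (1) to $P$ gives $D_0+B=hB/2+J/2$, so
$$D_0+F(Q)\le \Big(\frac h2-\frac1{2C}\Big)B .$$
Lemma 3.1(i) now applies with $k=p=h$.

*A feasible solution with fewer than $2h$ rings reveals a cheaper labeling.* Consider any feasible solution. Call a copy *degenerate* if two of its hubs share a ring. Every other copy defines a labeling of $M$: a vertex in the ring of terminal $t$ gets label $t$, and all remaining vertices get label $1$. Suppose all these labelings cost at least $c$. We show that the solution has at least $2h$ rings.

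Because of the loops, no ring contains three hubs. Let $y$ rings contain two hubs. Then at most $6hy$ copies are degenerate.

Call a copy *regular* if it is nondegenerate and none of its anchors is cut. A nondegenerate copy contributes at least $C$ to the federal load, and at least $C+1$ if it is irregular. The federal load is at most $JC$, so at most $6hyC$ nondegenerate copies are irregular. In all, at most $6hy(C+1)\le12h\Lambda y$ copies are irregular.

Suppose hubs $i$ and $j$ share a ring, and let $x$ irregular copies contain $i$ or $j$. Each regular copy contributes as much to the load of this ring as to $f(P_i)+f(P_j)$. So do the two loops. The load is therefore at least $B+2\sigma-2\Lambda x$, which forces $x\ge\sigma/\Lambda$.

The $y$ pairs of hubs are disjoint, so each copy is counted for at most three of them. Thus
$$y\sigma/\Lambda\le 36h\Lambda y .$$
Since $\sigma>h(h-3)/2>36h\Lambda^2$, we get $y=0$. Every copy is then regular, and the solution induces $P$ on $G_0$. By Lemma 3.1(ii), it has at least $2h$ rings.

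If $\lambda$ is not optimal, the assumed algorithm returns fewer than $2k^*\le2h$ rings. Inspecting the copies then yields a cheaper labeling. ■

In these instances $k^*\ge D/B\ge h-1$, which grows with $N$. The proof therefore also excludes every guarantee $\alpha k^*+\beta$ with constants $\alpha<2$ and $\beta$.

### 3.2 The Last Ring

For a weighted graph $H_0$, let $\mu_0$ be the stationary distribution of its random walk. Let $e_{uv}$ be the probability that a stationary step goes from $u$ to $v$, and put $\delta_0(S)=\sum_{u\in S,v\notin S}e_{uv}$. The *expansion* of $S$ is $\delta_0(S)/\mu_0(S)$.

SSEH asserts that for every $\zeta>0$ there is a $\beta>0$ for which the following two cases are $\mathcal{NP}$-hard to distinguish: some set of measure $\beta$ has expansion at most $\zeta$, or all such sets have expansion at least $1-\zeta$.

We use Theorem 3.5 of [RST12] with $q=2$. Under SSEH, it gives an $\eta_0\in(0,1]$ such that, for all fixed $0<\eta\le\eta_0$ and $\gamma>0$, the following cases are $\mathcal{NP}$-hard to distinguish.

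- Some set $S$ has $\mu_0(S)=1/2$ and $\delta_0(S)\le\eta$.
- Every set with $0<\mu_0(S)\le1/2$ has $\delta_0(S)\ge\Pr[X\ge t,\ Y<t]-\gamma$. Here $X,Y$ are standard normal variables with correlation $1-\eta/2$, and $\Pr[X\ge t]=\mu_0(S)$.

For a partition $Q$ of a set with probability measure $\mu$, write $m(Q)=1-\max_{S\in Q}\mu(S)$.

**Lemma 3.2** *Assume SSEH. Fix an integer $r\ge1$, and fix $0<\eta\le\eta_0$ and $\gamma>0$. Consider weighted graphs $H$ with a probability measure $\mu$ such that $s(v)\le\mu(v)/4$ for every site. The following cases are $\mathcal{NP}$-hard to distinguish.*

*Yes: $H$ has a partition $Q$ into $2^r$ sets of equal measure with $F(Q)\le\eta/2$.*

*No: every partition $Q$ of $H$ has $F(Q)\ge \dfrac{\sqrt\eta}{160r}\,m(Q)-\gamma$.*

**Proof**

We first simplify the Gaussian bound. Write $Y=(1-\eta/2)X+bZ$, with $Z$ an independent standard normal variable and $\sqrt{\eta/2}\le b\le1$. For $t\ge0$, the conditions $t\le X\le t+b$ and $Z<-1$ imply $Y<t$. The normal distribution has increasing hazard rate, so
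$$\Pr[X\le t+b\mid X\ge t]\ge\Pr[X\le b\mid X\ge0]\ge0.48\,b .$$
Also $\Pr[Z<-1]\ge0.15$. Taking complements when necessary, in the second case every set satisfies
$$\delta_0(S)\ge\frac{\sqrt\eta}{20}\,\mu_0(S)(1-\mu_0(S))-\gamma. \tag{2}$$

Let $H$ have vertex set $V(H_0)^r$, with the product measure $\mu$. If $u$ and $v$ differ only in coordinate $i$, join them with weight
$$\frac1{2r}\,e_{u_iv_i}\prod_{j\ne i}\mu_0(u_j).$$
Then $s(v)\le\mu(v)/4$. In the first case, bisecting every coordinate gives the required partition.

In the second case, apply (2) along each coordinate line. By the Efron–Stein inequality [ES81], the variance of a function of independent coordinates is at most the sum of its expected variances in the single coordinates. For the indicator of $S\subseteq V(H)$, this gives
$$\delta(S)\ge\frac{\sqrt\eta}{40r}\,\mu(S)(1-\mu(S))-\gamma .$$
Let $S$ be the union of a uniformly random subfamily of $Q$. Then $F(Q)\ge\delta(S)$, and
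$$\mathbb E\big[\mu(S)(1-\mu(S))\big]=\frac14\Big(1-\sum_{T\in Q}\mu(T)^2\Big)\ge \frac{m(Q)}4 .$$
Taking expectations completes the proof. ■

**Theorem 3.2** *Assume SSEH, and fix a sufficiently large integer $k$. Given an instance and a feasible solution with $2k+1$ rings, it is $\mathcal{NP}$-hard to distinguish $k^*\le k$ from $k^*=2k+1$.*

**Proof**

Choose a constant $h=2^r\ge16$ so large that $\eta=1/(4h)$ satisfies $\eta\le\eta_0$ and $\sqrt\eta/(160r)\ge18/h$. For $k\ge h$, put
$$B=1,\quad \omega=\frac1{40k},\quad \gamma=\frac{\omega}{h^3},\quad w=\binom h2^{-1},\quad a=\frac12-\frac3{4h}.$$

Take $h$ copies, called *layers*, of the graph $H$ of Lemma 3.2. For every $v$, join each pair of copies of $v$ by an edge of weight $w\mu(v)$. A copy of $v$ now has size at most $(1/4+1/h)\mu(v)$. Add a loop to raise its size to $a\mu(v)$.

This graph $G_0$ has total weight $h/2-3/4$. Its partition into layers has federal load $1$, and each layer has load $1/2+1/(4h)$. Adding $p=2k+1-h$ fillers, each on its own ring, gives a feasible solution with $2k+1$ rings.

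In the Yes case, let each set of the partition of $H$ define one ring across all layers. These $h$ rings have size $a$, and their federal load is at most $h\eta/2=1/8$. Their loads are therefore less than $1$. Lemma 3.1(i) gives $k^*\le k$, because
$$\frac h2-\frac34+\frac18+\frac p2+(p+3k)\omega\le k-\frac18+5k\omega=k .$$

In the No case, take any feasible solution. The *main ring* of layer $i$ is a ring containing the largest measure of that layer. Let this measure be $1-m_i$, and put $m=\sum_i m_i$. The weight cut inside the layers is at least $18m/h-h\gamma$.

The part of layer $i$ outside its main ring has load at most $2am_i\le m_i$. Two whole layers together have load $1+1/(2h)-w\ge1+1/(4h)$. By subadditivity,
$$m_i+m_j\ge\frac1{4h}\quad\text{if layers $i$ and $j$ have the same main ring.} \tag{3}$$

We next bound the uncut weight between layers. If layers $i$ and $j$ have different main rings, or if $\max\{m_i,m_j\}\ge1/4$, their uncut weight is at most $4w(m_i+m_j)$. Such pairs contribute at most $4w(h-1)m=8m/h$.

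The remaining pairs are disjoint. Indeed, three layers with $m_i<1/4$ and a common main ring would give that ring size greater than $9a/4>1$. By (3), each remaining pair contributes at most $w\le4hw(m_i+m_j)$. Together they contribute at most $4hwm\le9m/h$.

The edges between layers have total weight $1$, so the federal load on $G_0$ is at least
$$1-\frac{17m}h+\frac{18m}h-h\gamma=1+\frac mh-h\gamma>1-\omega .$$
Feasibility also gives $m\le h^2\gamma<1/(4h)$. By (3), the main rings are distinct. Each has load at least $1/2+1/(4h)-m_i>1/2$ within $G_0$. Lemma 3.1(ii) shows that the solution has at least $2k+1$ rings. ■

### 3.3 A Larger Federal Ring

The next result limits what a moderate increase in capacity can achieve.

**Theorem 3.3** *Assume SSEH and fix a rational $0<\varepsilon\le1/20$. There is a $c>0$ such that, for every sufficiently large fixed $k$, the following cases are $\mathcal{NP}$-hard to distinguish, even when a feasible solution is supplied.*

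*Yes: $k^*\le k$.*

*No: every partition with ring loads at most $(1+\varepsilon)B$ and federal load at most $c\sqrt k\,B$ has at least $(2-12\varepsilon)k$ rings.*

**Proof**

Choose $r$ with $2^r\ge1/\varepsilon$, and let $k\ge\max\{1/\varepsilon,1/\eta_0\}$. Put
$$B=1,\quad \eta=\frac1k,\quad \gamma=\frac{\varepsilon}{320r\sqrt k},\quad a=\frac{1+3\varepsilon}2,\quad c=\frac{\varepsilon^2}{320r}.$$
Take $N=\lfloor2(1-5\varepsilon)k\rfloor$ disjoint copies of the graph $H$ of Lemma 3.2. Add loops so that each copy of $v$ has size $a\mu(v)$. One ring per copy is feasible.

In the Yes case, split every copy into its $2^r$ pieces. This cuts weight at most $N/(2k)\le1$. Each piece has load at most $a\varepsilon+1/(4k)\le\varepsilon$. By (1), these loads sum to at most $Na+1\le(1-\varepsilon)k$. Assign the pieces one at a time to whichever of $k$ rings has the least sum so far. The result is feasible.

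In the No case, define main rings and the numbers $m_i$ as before. A copy with $m_i>\varepsilon$ contributes at least $2\gamma-\gamma=\gamma$ to the federal load. There are thus at most $c\sqrt k/\gamma=\varepsilon k$ such copies. Every other copy puts size at least $(1-\varepsilon)a>(1+\varepsilon)/2$ on its main ring, so these main rings are distinct. Their number is at least $N-\varepsilon k\ge(2-12\varepsilon)k$. ■

## 4 Upper Bounds

In this section we determine the worst case for minimal solutions. Merging never increases the federal load, so any feasible solution can be made minimal in polynomial time. The following bound therefore matches Theorem 3.2. Its proof is the counting argument of [GLO01].

**Theorem 4.1** *Let a minimal feasible solution have $k$ rings and federal load $F$, and let an optimal solution have federal load $F^*$. Then*
$$k<2k^*+2(F-F^*)/B .$$
*In particular, $k\le2k^*+1$.*

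**Proof**

The case $k=1$ is immediate. Otherwise any two ring loads sum to more than $B$, so the average load exceeds $B/2$. By (1), $D+F>kB/2$ and $D+F^*\le k^*B$. Subtracting gives the first claim. The second follows from $F-F^*\le B$. ■

Inequality (21) of [GLO01] yields $k<2k^*+2-2/(k-1)$. This does not exclude $k=2k^*+1$ when $k\ge5$, and we now show that this case occurs.

Recall that both heuristics of [GLO01] start from single sites and merge two rings only if their union has load at most $B$. The *edge-based* heuristic scans pairs of sites by nonincreasing demand. The *cut-based* heuristic chooses a mergeable pair of rings with the most demand between them.

**Theorem 4.2** *For every $q\ge2$, some instance with $k^*=q$ has a minimal feasible solution with $2q+1$ rings. There is also an instance with $k^*=10$ on which both heuristics return a feasible solution with $21$ rings, however they break ties.*

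**Proof**

Take $q$ disjoint cliques on $2q+1$ sites, with unit edge weights and a loop of weight $q^2-q$ at every site. Let $B=q^2(2q+1)$. Each clique has total weight exactly $B$, so $k^*=q$.

Let ring $i$ contain the $i$th site of every clique. The federal load is $q\binom{2q+1}2=B$, and each ring has load $q^2(q+1)\le B$. The union of two rings has load
$$2q^2(q+1)-q=B+q^2-q>B .$$
This solution is feasible and minimal.

For the second instance, let $B=254$. Take a clique on $21$ sites with unit weights, and attach to each site a path of $54$ edges of weight $2$. A path together with its clique site has load $128$, and two of them have joint load $255$. Different paths are joined by weight only $1$. Both heuristics therefore assemble the $21$ paths first and can then merge nothing. The federal load is $210$.

A better solution puts the clique on one ring, of load $252$. List the other $1134$ sites path by path, moving away from the clique, and divide the list into nine blocks of $126$. Each block meets at most $127$ edges, so its load is at most $254$. The federal load is at most $42+16$. Since $D=2478>9B$, we have $k^*=10$. ■

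## 5 An Algorithm with Extra Capacity

In this section we show that a federal ring of the order given in Theorem 3.3 is enough to match the optimal number of rings. Constants marked with $\varepsilon$, and the exponent of the running time, depend only on $\varepsilon$.

**Theorem 5.1** *For every fixed $\varepsilon>0$ there are a constant $k_0$ and a randomized polynomial-time algorithm with the following property. On every feasible instance, with high probability, it returns at most $\max\{k^*,k_0\}$ rings of load at most $(1+\varepsilon)B$. Their federal load is*
$$O_\varepsilon\big(\sqrt{\min\{k^*,\log n\}}\,\big)\,B$$
*if a feasible solution is supplied, and at most $\log(2k^*)$ times this bound otherwise. With $k^*$ in place of the minimum, the algorithm is deterministic.*

We derive this from a statement that compares the output with any feasible solution.

**Proposition 5.1** *For every fixed $\varepsilon>0$ there are a constant $C_\varepsilon$ and a randomized polynomial-time algorithm as follows. The input is an instance, an integer $k$ and, optionally, a feasible solution $P$. Suppose some feasible solution $O$ has at most $k$ rings. Let $F\le B$ be an upper bound on $F(O)$, and also on $F(P)$ if $P$ is supplied. Put $U=1$ if $P$ is supplied and $U=k$ otherwise, and let*
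$$R=C_\varepsilon\log(2U)\min\big\{\sqrt{kBF},\ F\sqrt{\log n}\big\}.$$
*If $R\le kB$, then with high probability the algorithm returns at most $k$ rings of load at most $(1+\varepsilon)B$, with federal load at most $R$.*

Scale so that $B=1$, and write $O=\{O_1,\dots,O_k\}$, allowing empty rings. By decreasing $\varepsilon$, we may assume that $1/\varepsilon\ge4$ is an integer and aim for loads at most $1+3\varepsilon$. The algorithm knows neither $O$ nor $F$. Its steps, which are defined in the next three subsections, are as follows.

**Algorithm Split and Pack**

- Generate the candidate partitions of $V$ into atoms.
- **For** each candidate:
  - Build a forest by recursive sparse cuts.
  - Find a cheapest frontier whose rounded big members fit in $k$ bins.
  - Add its other members greedily, and make each bin a ring.
- Among the results with all loads at most $1+3\varepsilon$, return one of least federal load.

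### 5.1 Forming the Atoms

Adding the loads of two sets counts the edges between them twice. Our first step makes this error small within each ring of $O$.

Begin with single sites and with all edges unmarked. While two current sets are joined by unmarked edges of total weight at least $\varepsilon^3$, select such a pair and branch. In one branch merge the two sets, and in the other mark those edges. Abandon any branch with more than $\varepsilon^{-3}$ marking steps. A branch has fewer than $n$ merges, so there are $n^{O(\varepsilon^{-3})}$ outcomes. The final sets are called *atoms*.

Consider the branch that merges a pair exactly when both sets lie in the same $O_j$. It marks only edges cut by $O$, and $F(O)\le1$, so it is not abandoned. We analyze this branch from now on.

Every atom lies in some $O_j$, and two atoms in the same $O_j$ are joined by weight less than $\varepsilon^3$. Call an atom *heavy* if its size exceeds $\varepsilon$. There are fewer than $1/\varepsilon$ heavy atoms in $O_j$, so
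$$\sum_{\text{heavy }A\subseteq O_j}f(A)\le f(O_j)+\tfrac12\varepsilon^{-2}\varepsilon^3\le1+\varepsilon. \tag{4}$$

### 5.2 Building the Forest

If no solution is supplied, the only root is $V$. If $P$ is supplied, each atom that meets two rings of $P$ is a root. The other atoms are grouped into roots according to their ring in $P$. In both cases every root has size at most $U$.

An atom meeting two rings of $P$ contains edges of weight at least $\varepsilon^3$ that $P$ cuts. To see this, consider the first merge in its history that joins different rings of $P$. There are thus at most $F/\varepsilon^3$ such atoms, each with $\delta\le1$. The partition into roots has federal load at most $F+F/\varepsilon^3$.

For a union $S$ of at least two atoms, consider its splits into two nonempty unions of atoms. The *sparsity* of a split is the weight between its sides divided by the smaller size. Sizes are always measured in $G$. Let $\phi(S)$ be the least sparsity.

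After contracting the atoms and adding loops to retain their original degrees, sparsity is twice conductance. The algorithmic Cheeger inequality gives a split of sparsity $O(\sqrt{\phi(S)})$ in deterministic polynomial time (see [KVV04]). The algorithm of Arora, Rao and Vazirani gives sparsity $O(\phi(S)\sqrt{\log n})$ with high probability [ARV09]; see also [FHL08] for general vertex weights. This is our only use of randomization.

Split each root recursively, using the better of the two splits, until the leaves are atoms. A *frontier* is a set of nodes of this forest that partitions $V$.

Call a node $S$ *small* if $s(S)\le\varepsilon$. Call it *pure* if $s(S\setminus O_j)\le\varepsilon s(S)/2$ for some $j$. Every leaf is pure, so the maximal nodes that are small or pure form a frontier $X$.

**Lemma 5.1** *We have $F(X)\le R_0$, where*
$$R_0=O_\varepsilon\big(\log(2U)\min\{\sqrt{kF},\ F\sqrt{\log n}\}\big).$$

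**Proof**

The weight cut between roots satisfies this bound, since $F\le1\le k$. It remains to count the splits at nodes strictly above $X$.

Such a node $S$ is neither small nor pure. Let $c(S)$ be the weight of the edges inside $S$ that $O$ cuts. Each $S\cap O_j$ is a union of atoms, so
$$2c(S)\ge\phi(S)\sum_j\min\{s(S\cap O_j),\,s(S\setminus O_j)\}.$$
If no $O_j$ contains more than half the size of $S$, the sum equals $s(S)$. If $O_j$ does, the sum equals $2s(S\setminus O_j)>\varepsilon s(S)$. In either case,
$$\phi(S)\le\frac{2c(S)}{\varepsilon s(S)}. \tag{5}$$

Place $S$ in level $t\ge0$ if $2^t\varepsilon<s(S)\le2^{t+1}\varepsilon$. There are $O(\log(U/\varepsilon))$ levels. The smaller child of a node is never in the same level as that node. Hence the nodes of one level form chains, whose top nodes are disjoint sets.

Consider a chain with top node $T$. By (5), each node $S$ in it has $\phi(S)\le4c(T)/(\varepsilon s(T))$. The smaller children along the chain are disjoint subsets of $T$, so their sizes sum to at most $s(T)$. The splits in this chain therefore cut weight
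$$O_\varepsilon\big(\min\{\sqrt{c(T)s(T)},\ c(T)\sqrt{\log n}\}\big).$$
Within a level, $\sum_Tc(T)\le F$ and $\sum_Ts(T)\le D\le k$. Apply the Cauchy–Schwarz inequality to the first bound, add the second directly, and sum over the levels. ■

### 5.3 Packing a Frontier

Call a node *big* if its load exceeds $2\varepsilon$. Since $f\le2s$, a small node is never big, and a big atom is heavy.

**Lemma 5.2** *There is a frontier $Y$ with $F(Y)\le3R_0/\varepsilon$ whose big members can be divided into $k$ groups, each with a sum of loads at most $1+2\varepsilon$.*

**Proof**

Each member $S$ of $X$ that is not small is pure for some $j$. Put it in group $j$. The total size of group $j$ is at most
$$\frac{s(O_j)}{1-\varepsilon/2}\le1+\varepsilon\le2 .$$
In particular $s(S\setminus O_j)\le\varepsilon$, so every heavy atom of $S$ lies in $O_j$.

If the values $\delta(S)$ in a group sum to at most $2\varepsilon$, its loads sum to at most $1+2\varepsilon$. Leave such a group unchanged.

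Since $\sum_{S\in X}\delta(S)\le2R_0$, there are at most $R_0/\varepsilon$ other groups. Replace each member of these groups by its atoms. By (4), the big atoms of each such group have loads summing to at most $1+\varepsilon$. The weight newly cut in a group is at most its total size, and hence at most $2$. The resulting frontier has federal load at most $R_0+2R_0/\varepsilon\le3R_0/\varepsilon$. ■

**Proof of Proposition 5.1**

Choose $C_\varepsilon$ so that $R\ge3R_0/\varepsilon^2$. Consider frontiers whose members all have load at most $1+2\varepsilon$. Round the load of each big node down to a multiple of $\varepsilon^2$. The rounded load is still at least $2\varepsilon$. The *signature* of a family of nodes counts its big members of each rounded load. There are $n^{O(\varepsilon^{-2})}$ signatures.

Both the signature and the cost $\frac12\sum\delta(S)$ are additive over the members of a frontier. We can therefore find a cheapest frontier of each signature by dynamic programming. At each node, either take the node itself or combine entries for its two children. Then combine the entries for the roots.

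A second dynamic program, which adds one bin at a time, finds the signatures that fit in $k$ bins of capacity $1+2\varepsilon$. Choose a cheapest frontier $Z$ with such a signature. By Lemma 5.2,
$$F(Z)\le3R_0/\varepsilon\le\varepsilon R\le\varepsilon k .$$

A bin holds at most $(1+2\varepsilon)/(2\varepsilon)\le1/\varepsilon$ big members. Restoring their true loads raises its sum to at most $1+3\varepsilon$.

Add the remaining members of $Z$ one at a time, each to a bin of least sum. By (1), all the loads in $Z$ sum to $D+F(Z)\le(1+\varepsilon)k$. The chosen bin therefore has sum at most $1+\varepsilon$ before an addition and at most $1+3\varepsilon$ after it.

Make each nonempty bin a ring. By subadditivity, its load is at most its sum. The federal load is at most $F(Z)\le R$. ■

**Proof of Theorem 5.1**

Take $F=B$ in Proposition 5.1. Choose $k_0$ so that $C_\varepsilon\sqrt k\log(2k)\le k$ for all $k\ge k_0$. Run the algorithm for $k=k_0,\dots,\max\{n,k_0\}$, and stop at the first output that meets the bounds of the proposition. With high probability this happens no later than $k=\max\{k^*,k_0\}\le k_0k^*$, which gives the stated bounds. Using only spectral splits gives the deterministic version. ■

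When an instance has enough spare capacity of its own, the output is feasible in the original sense.

**Corollary 5.1** *For every fixed $0<\varepsilon<1$ there is a $c_\varepsilon>0$ with the following property. Suppose an instance has a solution with $k$ rings of load at most $(1-\varepsilon)B$ and federal load at most $c_\varepsilon B/(\sqrt{\log n}\,\log 2k)$. Then a feasible solution with at most $k$ rings can be found in randomized polynomial time, without a starting solution.*

**Proof**

Apply Proposition 5.1 with capacity $(1-\varepsilon)B$, trying every ring count up to $n$. For the count $k$ and small enough $c_\varepsilon$, we have $F\le(1-\varepsilon)B$ and $R\le(1-\varepsilon)B$. The output has ring loads at most $(1-\varepsilon^2)B$ and federal load at most $R$. ■

## 6 Conclusions

Merging the rings of a feasible solution leaves at most $2k^*+1$ rings, and this bound is attained. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm improves the guarantee by more than one ring. If SSEH also holds, none improves it at all for large $k^*$.

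Extra capacity changes the answer. For large $k^*$, local capacity $(1+\varepsilon)B$ and federal capacity $O_\varepsilon(\sqrt{k^*})B$ suffice to pass from any feasible solution to $k^*$ rings. Under the same two assumptions, and for small $\varepsilon$, the square root is necessary.

Two questions remain. The first is whether Theorem 3.2 can be proved without SSEH. The second is which ratio is attainable when the federal ring is enlarged but the local rings keep capacity exactly $B$.
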